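# When Is the Smoothed Complexity of Gradient Descent Finite?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a random Wishart quadratic centered at a point $\tilde x$ is known to make Gradient Descent converge linearly on convex functions, and on functions that are radially monotone about $\tilde x$. We determine all smooth, bounded-below functions for which this happens. They are described by a first-order condition, which we call central convexity. On this class, the expected iteration count is logarithmic in the accuracy from every starting point. Outside it, the expectation is infinite from some starting point. We prove matching upper and lower bounds on the class, which are linear in the condition number and grow as the square root of the Wishart parameter. We also reduce the known bound for radially monotone functions from quadratic to nearly linear in the condition number.

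## 1 Introduction

Let $\mathbb K^\varepsilon(h)$ be the number of iterations that Gradient Descent needs to minimize a function $h$ to accuracy $\varepsilon$. Cortild and Cartis (2026a) study its expectation when a given $f\colon\mathbb R^n\to\mathbb R$ is replaced by

$$
f_W(x)=f(x)+\frac{\sigma^2}{2}(x-\tilde x)^TW(x-\tilde x),\qquad W=\frac1mGG^T, \tag{1}
$$

where $G$ is an $n\times m$ standard Gaussian matrix. We ask *for which functions $f$ this expectation is finite*. Three lines of work bear on this question.

**Smoothed Complexity.** Smoothed analysis originates with Spielman and Teng (2004), and Menon and Trogdon (2016) applied it to quadratics under Wishart perturbations. For $L$-smooth $f$ and $\kappa=1+\sigma^{-2}L$, Cortild and Cartis (2026a) prove a bound of order $\kappa\log(1/\varepsilon)$ when $f$ is convex. They obtain $\kappa^2\log(1/\varepsilon)$ when $f$ is *radially monotone*, meaning that $(x-\tilde x)^T\nabla f(x)\ge0$ for all $x$. This second case requires the perturbation to be centered exactly at a minimizer, and they leave other nonconvex settings open.

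**Gradient Domination.** Linear convergence without convexity usually rests on the inequality $\|\nabla h\|^2\ge c\,(h-\min h)$ (Polyak, 1963; Karimi et al., 2016). Under the related restricted secant inequality, combined with an upper error bound in place of smoothness, a squared condition number is unavoidable (Guille-Escuret et al., 2022). Crane and Roosta (2021) enforce gradient domination in least squares by adding variables, and Bottman et al. (2023) study which regularizers make critical points nondegenerate.

**Convexity from Perturbations.** A function that stays quasiconvex under every linear perturbation is convex (Crouzeix, 1977), and Phu and An (1996) treat small linear perturbations. We know of no analogue for positive definite quadratics with a fixed center. The class we find relaxes the gradient inequality, as tilted convexity does (see Pedramfar et al., 2026), but its members need not be quasiconvex.

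### 1.1 Contribution and Motivation

We introduce *centrally convex* functions (Section 3.1) and prove the following.

- **Dichotomy (Section 3.5).** If $f$ is centrally convex, then $f_W$ is almost surely gradient dominated, and $\mathbb E[\mathbb K^\varepsilon(f_W)]=\mathcal O(\log(1/\varepsilon))$ from every starting point. Otherwise, for small $\varepsilon$, the expectation is infinite from some starting point.
- **Stationary center (Section 3.2).** If $\nabla f(\tilde x)=0$, central convexity is radial monotonicity, which is therefore a necessary assumption. We improve the bound $\kappa^2\log(1/\varepsilon)$ to $\kappa\log(2\kappa/\varepsilon)$.
- **Nonstationary center (Sections 3.3–3.4).** The complexity is of order $\kappa\sqrt m\,\ell\log(1/\varepsilon)$ as $\varepsilon\to0$, where $\ell$ is logarithmic in the problem data. A matching lower bound shows that every factor is needed. The factor $\sqrt m$ disappears when the defining inequality has slack.

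**Motivation.** The earlier bounds for (1) use only the extreme eigenvalues of $W$, so they hold equally for $W=I$. On the full class, the randomness is essential: the choice $W=I$ can require order $\varepsilon^{-1/3}$ iterations. Moreover, when (1) is used as a privacy mechanism (Cortild and Cartis, 2026b), one cannot expect to center it at a minimizer.

**Notation.** We write $\|x\|_A^2=x^TAx$. The letter $C$ denotes absolute constants, while $c_d$, $C_d$ and $\mathcal O_d$ may depend on $d$.

## 2 Random Matrix Theory Preliminaries

Throughout, $d\in(0,1)$ is fixed, $n\le dm$, and $m$ exceeds a threshold depending only on $d$. Let $T=T(W)=\max\{\lambda_{\max}(W),\lambda_{\min}(W)^{-1}\}$, so that $T\ge1$.

**Theorem 2.1 (Standard Wishart Facts).** *The matrix $W$ has a positive density on the positive definite cone, and the following hold.*

1. *$\mathbb E[T^{22}]\le C_d$, and $\mathbb P(\lambda_{\max}(W)\le5)\to1$ as $m\to\infty$.*
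2. *For a fixed unit vector $b$, let $\xi=1/(b^TW^{-1}b)$ and $W_0=W-\xi bb^T$. Then $W_0\succeq0$ is independent of $\xi$, and $m\xi\sim\chi^2_{m-n+1}$.*
3. *The density $\pi$ of $\xi$ satisfies $\max\{z,1/z\}^{11}\pi(z)\le C_d\sqrt m$ for all $z>0$, and $\pi(z)\ge c_d\sqrt m$ when $|z-\mathbb E\xi|\le m^{-1/2}$.*

The moment bound is in Cortild and Cartis (2026a, Section 2), and extends to all $n\le dm$ by interlacing. The norm bound follows from Davidson and Szarek (2001). Item 2 is the law of a Schur complement (Muirhead, 1982, Theorem 3.2.10). Item 3 follows from Stirling's formula, since $z^{\pm11}\pi(z)$ is $\mathbb E[\xi^{\pm11}]$ times the density of $\chi^2_{m-n+1\pm22}/m$.

## 3 Smoothed Analysis Results

All functions $f$ are bounded below and have an $L$-Lipschitz gradient. Unless the center is displayed, we translate so that $\tilde x=0$. Write $F_A(x)=f(x)+\frac12x^TAx$, so that $f_W=F_{\sigma^2W}$. For $A\succ0$, let

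$$
\Phi(A)=\min F_A,\quad M(A)=\operatorname{argmin}F_A,\quad \mu_A=\lambda_{\min}(A),\quad L_A=L+\lambda_{\max}(A),\quad \kappa_A=L_A/\mu_A .
$$

From a deterministic $x_0$, with $D=\|x_0-\tilde x\|$, we run

$$
x_{k+1}=x_k-\frac1{L_A}\nabla F_A(x_k). \tag{GD}
$$

Each step decreases $F_A$ by at least $\|\nabla F_A(x_k)\|^2/(2L_A)$, and $F_A\le F_A(x_k)$ on the segment $[x_k,x_{k+1}]$. Unless stated otherwise, accuracy is absolute:

$$
\mathbb K^\varepsilon(F_A)=\inf\{k\ge0: F_A(x_k)-\Phi(A)\le\varepsilon\}.
$$

### 3.1 Central Convexity

**Definition 3.1.** Let $s(x)=\nabla f(x)^T(\tilde x-x)$. The function $f$ is *centrally convex* about $\tilde x$ if the following two conditions hold.

**(C1)** Whenever $s(x)>0$, every $y$ satisfies

$$
f(y)\ge f(x)+\nabla f(x)^T(y-x)-\frac{\big(\nabla f(x)^T(y-x)\big)^2}{2s(x)} .
$$

**(C2)** If $\nabla f(\tilde x)=0$, then $\tilde x$ minimizes $f$.

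For $\vartheta\in[0,1]$, we call $f$ *$\vartheta$-centrally convex* if (C1) still holds with its last term multiplied by $\vartheta$.

Expanding the square shows that (C1) at $x$ is equivalent to

$$
x\ \text{ minimizes }\ F_{B_x},\qquad\text{where } B_x=\nabla f(x)\nabla f(x)^T/s(x). \tag{2}
$$

Taking $y=0$ gives $s(x)\le2(f(0)-f(x))$ whenever $s(x)>0$. Hence, when $\nabla f(0)=0$, central convexity is exactly radial monotonicity. Convex functions are $0$-centrally convex about every center.

A *trap* of $F_A$ is a nonempty bounded open set $O$ with

$$
\Phi(A)<\min_{\overline O}F_A<\min_{\partial O}F_A .
$$

A trap contains a local minimizer that is not global. The following deterministic result is proved in Appendix A.1.

**Theorem 3.2 (Characterization).** *The following are equivalent.*

- *(a) $f$ is centrally convex.*
- *(b) For every $A\succ0$, every stationary point of $F_A$ is a global minimizer.*
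- *(c) (C2) holds, and no $F_A$ with $A\succ0$ has a trap.*

**Discussion.** When the center is not stationary, excluding spurious local minimizers for all $A$ therefore excludes all saddle points as well.

Only convex functions are centrally convex about every center. To see this, take $\tilde x=x+\tau\nabla f(x)$ in (C1) and let $\tau\to\infty$, using (C2) when $\nabla f(x)=0$.

**Illustration.** The following examples can be checked in closed form.

*Robust losses.* Let $h\ge0$ be smooth and convex, and let $\phi(u)$ be $\log(1+u)$ or $1-e^{-u}$. If $h(\tilde x)\le\vartheta\le1$, then $f=\phi\circ h$ is $\vartheta$-centrally convex, so the center need not be a minimizer.

Condition (C2) is clear. For (C1), suppose $s(x)>0$, and set $t=h(x)$, $u=h(y)$ and $z=\nabla h(x)^T(y-x)\le u-t$. Convexity gives $t<\vartheta$ and $s(x)\le\phi'(t)(\vartheta-t)\le\vartheta\phi'(t)(1-t)$. The right side of the required inequality is thus at most

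$$
\phi(t)+\phi'(t)\Big(z-\frac{z^2}{2(1-t)}\Big)\le\phi(t)+\phi'(t)\frac{(1-t)^2-(1-u)_+^2}{2(1-t)}\le\phi(u).
$$

The last step holds because $\phi'>0$ and $\phi'(u)/(1-u)$ is nondecreasing on $[0,1)$.

*Ridge functions.* Let $f(x)=\varphi(e_1^Tx)$, where $\varphi'<0$ on $(-\infty,0]$ and $\rho(t)=-\varphi'(t)/t$ is nonincreasing on $(0,\infty)$. If $t>0$ and $\rho(t)>0$, the sign of the derivative shows that $t$ minimizes $\tau\mapsto\varphi(\tau)+\rho(t)\tau^2/2$. This is (2), so $f$ is centrally convex.

*A non-example.* Cortild and Cartis (2026a) use $f(x)=\sum_i(1-e^{-x_i^2/2})$ with $\tilde x=0$. For $n\ge2$, no other center works. Say $\tilde x_1\ne0$, and take $y=\tilde x_1e_1/2$ and $x=y+\tau e_2$. As $\tau\to\infty$, $s(x)$ has a positive limit and $\nabla f(x)^T(y-x)\to0$, whereas $f(y)-f(x)\to-1$. Thus (C1) fails.

### 3.2 Gradient Descent under Radial Monotonicity

We first treat a stationary center. The usual potential from convex optimization applies directly, which avoids the loss incurred by passing through gradient domination.

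**Theorem 3.3 (Smoothed Complexity under Radial Monotonicity).** *Let $f$ be radially monotone. For every $A\succ0$,*

$$
F_A(x_k)-\Phi(A)\le\tfrac12L_AD^2(1-1/\kappa_A)^k .
$$

*Hence $\mathbb E[\mathbb K^\varepsilon(f_W)]\le1+\mathcal O_d\big(\kappa\log(2+\kappa\sigma^2D^2/\varepsilon)\big)$. Relative accuracy $\varepsilon\in(0,1)$ takes $1+\mathcal O_d(\kappa\log(2\kappa/\varepsilon))$ iterations in expectation.*

*Proof.* Let $\delta_k=F_A(x_k)-\Phi(A)$ and $V_k=\|x_k\|^2+2\delta_k/L_A$. Smoothness at the minimizer $0$ gives $4\delta_k/L_A\le V_k\le2\|x_k\|^2$. Expand $\|x_{k+1}\|^2$, and use the descent inequality and $x^T\nabla F_A(x)\ge\mu_A\|x\|^2$, to get

$$
V_{k+1}\le V_k-2\|x_k\|^2/\kappa_A\le(1-1/\kappa_A)V_k .
$$

This proves the first claim. Since $\delta_0\ge\mu_AD^2/2$, we also have $\delta_k\le\kappa_A(1-1/\kappa_A)^k\delta_0$. For $A=\sigma^2W$, we have $L_A\le\sigma^2\kappa T$ and $\kappa_A\le\kappa T^2$, so Theorem 2.1 gives the expectations. ∎

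### 3.3 Gradient Descent under Central Convexity

Let $\mathcal F^L_{\rm cc}(\Delta,\gamma)$ be the class of centrally convex $f$ with $f(\tilde x)-\inf f\le\Delta$ and $\|\nabla f(\tilde x)\|=\gamma>0$. Smoothness implies $\gamma^2\le2L\Delta$.

Fix $f$ in this class and $A\succ0$, and set $r=\gamma/(8L_A)$. Call $x$ *active* if $\|x\|\ge r$ and $s(x)\ge\|x\|_A^2/2$. For such $x$, let

$$
q(x)=\|\nabla F_A(x)\|_{A^{-1}}^2/s(x).
$$

Active points satisfy $\|x\|_A^2\le2s(x)\le4\Delta$. Every $y\in M(A)$ is active, with $\|y\|\ge\gamma/L_A$ and $\|y\|_A^2=s(y)\le2\Delta$.

Our main tool is that, for active $x$ and arbitrary $z$, with $X=\|x\|_A^2$ and $Z=\|z\|_A^2$,

$$
2\big(F_A(x)-F_A(z)\big)\le q(x)Z+\sqrt{2q(x)}\,|X-Z| . \tag{3}
$$

Indeed, write $g=\nabla F_A(x)$, $s=s(x)$ and $q=q(x)$. Then $s=X-g^Tx$ and $\|\nabla f(x)\|_{A^{-1}}^2=s-g^Tx+qs$. By (2) and Cauchy–Schwarz, the left side of (3) is at most

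$$
X-Z-s+\frac{\|\nabla f(x)\|_{A^{-1}}^2Z}{s}=qZ+\frac{g^Tx}{s}(X-Z)-\frac{(g^Tx)^2}{s},
$$

and $|g^Tx|/s\le\sqrt{qX/s}\le\sqrt{2q}$.

By (3), slow progress requires nearly stationary points at many different radii. We measure this by

$$
S_\eta=\{x\text{ active}:q(x)\le\eta^2\},\qquad \omega_A(\eta)=\max_{x,z\in S_\eta}\log\frac{\|x\|_A^2}{\|z\|_A^2}.
$$

Set $\ell_A=\log\big(2+L_A^2(\Delta+L_AD^2)/(\mu_A\gamma^2)\big)$. Then $\omega_A(\eta)\le\log(4\Delta/(\mu_Ar^2))\le C\ell_A$ and $\log\kappa_A\le C\ell_A$. The next two results are proved in Appendices A.2 and A.3.

**Theorem 3.4 (Worst-Case Complexity under Central Convexity).** *Let $\mathcal H$ be the set of powers of two in $(\varepsilon/(4\Delta),1]$. Then*

$$
\mathbb K^\varepsilon(F_A)\le C\,\frac{\lambda_{\max}(A)}{\mu_A}\,\kappa_A\Big(\ell_A^2+\sum_{\eta\in\mathcal H}\Big(1+\frac{\omega_A(\eta)}{\eta}\Big)\Big).
$$

**Lemma 3.5 (Comparison with Nearby Minimizers).** *Let $u(B)=\log\max_{y\in M(B)}y^TBy$. Let $\nu\ge1$ and $0\preceq H\preceq\nu A$. Suppose that $y^THy\ge y^TAy$ whenever $y\in M(B)$ and $A/2\preceq B\preceq3A/2$. Then, for $0<\eta\le1/(54\nu^2)$,*

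$$
\omega_A(\eta)\le u(A-3\eta H)-u(A+3\eta H)+120\nu^2\eta .
$$

The difference on the right telescopes when $A$ is averaged along the direction $H$. This is where the randomness enters.

**Theorem 3.6 (Smoothed Complexity under Central Convexity).** *Let $\ell=\log\big(2+\kappa+\sigma^2(\Delta+\sigma^2D^2)/\gamma^2\big)$. For every $\varepsilon>0$,*

$$
\sup_{f\in\mathcal F^L_{\rm cc}(\Delta,\gamma)}\mathbb E[\mathbb K^\varepsilon(f_W)]\le\mathcal O_d\Big(\kappa\ell^2+\kappa\sqrt m\,\ell\log\Big(2+\frac\Delta\varepsilon\Big)\Big).
$$

*On the $\vartheta$-centrally convex members with $\vartheta<1$, one also has the dimension-free bound*

$$
\mathcal O_d\Big(\kappa\ell^2+\frac{\kappa}{1-\vartheta}\Big(\ell+\log\Big(2+\frac\Delta\varepsilon\Big)\Big)\Big).
$$

*Proof.* Let $A=\sigma^2W$. The prefactor in Theorem 3.4 is at most $C\kappa T^4$, and $\ell_A\le CT\ell$. For the first claim, it therefore suffices to prove

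$$
\mathbb E[T^4\omega_A(\eta)]\le C_d\sqrt m\,\ell\,\eta . \tag{4}
$$

We work on each event $\mathcal E_t=\{t/2\le T<t\}$, for $t=2,4,8,\dots$

**Choice of direction.** Let $\beta=2t\sigma^2$, take $z\in M(\beta I)$, and set $b=z/\|z\|$. This vector is deterministic. If $0\prec B\preceq\beta I$ and $y\in M(B)$, then (2) at $z$ gives

$$
f(y)+\tfrac\beta2(b^Ty)^2\ge F_{\beta I}(z)\ge F_B(z)\ge F_B(y),
$$

so $\beta(b^Ty)^2\ge y^TBy$. Whenever $T<t$, Lemma 3.5 thus applies with $H=4t\sigma^2bb^T$ and $\nu=4t^2$.

**Averaging.** Write $W=W_0+\xi bb^T$ as in Theorem 2.1, and condition on $W_0$. The values of $\xi$ for which $T<t$ form an interval $J\subset(1/t,t)$. Replacing $A$ by $A\pm3\eta H$ shifts $\xi$ by $\tau=12t\eta$.

Suppose $\eta\le1/(54\nu^2)$, and regard $u$ as a function of $\xi$. On $J+[-\tau,\tau]$,

$$
\frac{\sigma^2\gamma^2}{2t(L+2t\sigma^2)^2}\le e^{u}\le2\Delta ,
$$

so $u$ oscillates by at most $Ct\ell$. The integral of $u(\xi-\tau)-u(\xi+\tau)$ over $J$ is the difference of two integrals of $u$ over intervals of length $2\tau$. Lemma 3.5 therefore yields

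$$
\int_J\omega_A(\eta)\,d\xi\le Ct^6\ell\eta . \tag{5}
$$

For $\eta>1/(54\nu^2)$, (5) follows directly from $\omega_A(\eta)\le Ct\ell$.

**Summation over $t$.** Let $T_0=T(W_0+bb^T)$. Since $W_0\succeq0$, the ratios $T/T_0$ and $T_0/T$ are at most $\max\{\xi,1/\xi\}$, which is at most $T$. Hence $\mathbb E[T_0^{11}]\le\mathbb E[T^{22}]\le C_d$, and

$$
\mathbf 1_{\mathcal E_t}\le\big(2T_0\max\{\xi,1/\xi\}/t\big)^{11}\,\mathbf 1_J(\xi).
$$

Independence, the density bound and (5) give $\mathbb E[T^4\omega_A(\eta)\mathbf 1_{\mathcal E_t}]\le C_d\sqrt m\,\ell\eta/t$. Summing over $t$ proves (4).

**The case $\vartheta<1$.** Let $x\in S_\eta$ and $y\in M(A)$ have squared $A$-norms $X$ and $Y$. The strengthened (C1) at $y$, Cauchy–Schwarz and (3) give

$$
(1-\vartheta)\|x-y\|_A^2\le2\big(F_A(x)-F_A(y)\big)\le\eta^2Y+\sqrt2\,\eta|X-Y|.
$$

Thus $\zeta=|\sqrt X-\sqrt Y|/(\sqrt X+\sqrt Y)$ satisfies $(1-\vartheta)\zeta^2\le\eta^2+\sqrt2\eta\zeta$, so $\zeta\le2\eta/(1-\vartheta)$. It follows that $\omega_A(\eta)\le C\eta/(1-\vartheta)$ for $\eta\le(1-\vartheta)/4$. Larger $\eta$ contribute at most $C\ell_A/(1-\vartheta)$ to the sum in Theorem 3.4. Taking expectations completes the proof. ∎

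**Discussion.** The logarithmic rate is lost if $W$ is replaced by its mean. For $\sigma^2\le L$, take the ridge function with

$$
-\varphi'(t)=\sigma^2\cdot\begin{cases}1,&t\le0,\\ t+(1-t)^2,&0\le t\le1,\\ (2-t)_+,&t\ge1.\end{cases}
$$

With $W=I$ and $x_0=0$, the error $\epsilon_k=1-e_1^Tx_k$ obeys $\epsilon_{k+1}=\epsilon_k-\epsilon_k^2/\kappa$, and the optimality gap is $\sigma^2\epsilon_k^3/3$. The iteration count is thus of order $\varepsilon^{-1/3}$.

### 3.4 A Matching Lower Bound

**Theorem 3.7 (Smoothed Lower Bound).** *Let $\sigma^2\le L$ and $x_0=\tilde x$. If $\sigma^2\Delta/\gamma^2\ge C_d$ and $\varepsilon\le\Delta/(36m)$, then*

$$
\sup_{f\in\mathcal F^L_{\rm cc}(\Delta,\gamma)}\mathbb E[\mathbb K^\varepsilon(f_W)]\ge c_d\,\kappa\sqrt m\,\log\frac{\sigma^2\Delta}{\gamma^2}\,\log\frac\Delta\varepsilon .
$$

*Proof.* Set $a=\sigma^2(m-n+1)/m$, $r_0=\gamma/a$ and $R^2=\Delta/a-r_0^2/2$. For $C_d$ large, $R\ge2r_0$ and $R^2\ge\Delta/(2\sigma^2)$. Take the ridge function with $\varphi(0)=0$ and

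$$
-\varphi'(t)=a\max\{t,r_0\}\quad(t\le R),\qquad -\varphi'(t)=a(2R-t)_+\quad(t\ge R).
$$

It belongs to $\mathcal F^L_{\rm cc}(\Delta,\gamma)$. Moreover, $\varphi(t)\ge-a(t^2+r_0^2)/2$, with equality on $[r_0,R]$.

Apply Theorem 2.1 with $b=e_1$. Let $\delta=a-\sigma^2\xi$ and $v=\xi W^{-1}e_1$, so that $e_1^Tv=1$. Writing $x=tv+h$ with $h\perp e_1$, we have

$$
f_W(x)=\psi(t)+\tfrac{\sigma^2}2h^TWh,\qquad v^T\nabla f_W(x)=\psi'(t),\qquad \psi(t)=\varphi(t)+\tfrac{a-\delta}2t^2 .
$$

By Markov's inequality, there is $c=c_d\le1$ such that, with probability at least $1/2$, $h^TWh\ge c\|h\|^2$ for all $h\perp e_1$. This event depends only on $W_0$. Assume that it holds and that

$$
6\sigma^2\varepsilon/\Delta\le\delta\le\sigma^2/\sqrt m . \tag{6}
$$

As $m$ is large, $\delta\le c\sigma^2/4$.

Write $x_k=t_kv+h_k$ and $r_1=r_0/\sqrt c$. Since $f_W(x_k)\le0$, we have $t_k\ge0$ and $\|h_k\|\le t_k/2+r_1$. The quantity $z_k=v^Tx_k/\|v\|^2$ therefore satisfies

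$$
|z_k-t_k|\le t_k/2+r_1,\qquad z_{k+1}-z_k\le(-\psi'(t_k))_+/L .
$$

There are two cases.

- If $z_k<3r_1$, then $t_k\le8r_1$, so $z_{k+1}\le11r_1$.
- If $z_k\ge3r_1$, then $r_0\le t_k\le3z_k$ and $-\psi'(t_k)\le\delta t_k$, so $z_{k+1}\le(1+3\delta/L)z_k$.

By induction, $z_k\le11r_1e^{3\delta k/L}$, and hence $t_k\le24r_1e^{3\delta k/L}$.

The function $\psi$ decreases on $[0,R]$. While $t_k\le R/2$, the optimality gap is thus at least $\psi(R/2)-\psi(R)=3\delta R^2/8>\varepsilon$. Consequently,

$$
\mathbb K^\varepsilon(f_W)\ge\frac L{3\delta}\log\frac R{48r_1}\ge\frac{c_dL}{\delta}\log\frac{\sigma^2\Delta}{\gamma^2}.
$$

On the range (6), the density of $\delta$ is at least $c_d\sqrt m/\sigma^2$. The integral of $1/\delta$ over this range is $\log(\Delta/(6\varepsilon\sqrt m))\ge\frac12\log(\Delta/\varepsilon)$. Independence and $L/\sigma^2\ge\kappa/2$ give the result. ∎

**Discussion.** If also $\sigma^2\Delta/\gamma^2\ge\kappa$ and $\log(\Delta/\varepsilon)\ge\ell$, Theorems 3.6 and 3.7 agree up to a factor depending only on $d$. The factor $\sqrt m$ arises because $f$ can cancel the mean curvature of the perturbation in one direction, leaving only its fluctuation.

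### 3.5 Gradient Descent on Arbitrary Smooth Functions

**Theorem 3.8 (Dichotomy).** *Let $f$ be $L$-smooth and bounded below, and fix $\sigma>0$ and $\tilde x$.*

1. *If $f$ is centrally convex about $\tilde x$, then $f_W$ is almost surely gradient dominated on $\mathbb R^n$. For every $x_0$, $\mathbb E[\mathbb K^\varepsilon(f_W)]=\mathcal O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*
2. *Otherwise, there are $x_0$ and $\varepsilon>0$ such that $\mathbb P(\mathbb K^\varepsilon(f_W)=\infty)>0$. If (C2) holds, this is true for all $x_0$ in a nonempty open set.*

*Proof.* **Part 1.** The complexity claim follows from Theorems 3.3 and 3.6. If $\nabla f(0)=0$, gradient domination follows from $\|\nabla F_A(x)\|\ge\mu_A\|x\|$ and smoothness, as in Cortild and Cartis (2026a).

Suppose $\nabla f(0)\ne0$. Adding the optimality inequalities for two values of $t$ shows that $u(tA)-\log t$ is nonincreasing in $t$. It is therefore differentiable at almost every $t$. By polar coordinates, it is differentiable at $t=1$ for almost every $A$. (Drusvyatskiy and Lewis, 2011, similarly use differentiability almost everywhere to obtain generic quadratic growth in convex problems.)

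Fix such an $A$. Lemma 3.5 with $H=A$, together with the boundedness of $\omega_A$, shows that $\omega_A(\eta)/\eta$ is bounded on $(0,\infty)$. For active $x$ with $q(x)>0$ and $z\in M(A)$, we have $|X-Z|\le4\Delta\,\omega_A(\sqrt{q(x)})$. By (3), the gap at any active $x$ is then at most a constant times $q(x)\le2\|\nabla F_A(x)\|^2/(\mu_Ar)^2$.

At all other points, either $\|x\|<r$ and $\|\nabla F_A(x)\|\ge7\gamma/8$, or $\|x\|\ge r$ and $\|\nabla F_A(x)\|\ge\mu_A\|x\|/2$. Since the gap is $\mathcal O(1+\|x\|^2)$, gradient domination holds there too.

**Part 2.** If (C2) fails, then $0$ is a stationary point of $F_A$ with gap bounded away from zero for all sufficiently small $A$. Take $x_0=0$.

If (C2) holds, Theorem 3.2 gives a trap $O$ of some $F_{A_0}$. For all $A$ near $A_0$, and all $x_0$ near a minimizer of $F_{A_0}$ on $\overline O$, we have $F_A(x_0)<\min_{\partial O}F_A$ and $\min_{\overline O}F_A>\Phi(A)+\varepsilon$, with a fixed $\varepsilon>0$. No segment $[x_k,x_{k+1}]$ can meet $\partial O$, so $\mathbb K^\varepsilon(F_A)=\infty$.

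In both cases the failure occurs on a nonempty open set of matrices, which has positive probability. ∎

The probability in Part 2 may be very small. The same class nevertheless arises if one only asks for a success probability bounded away from zero, over a family that is closed under two elementary operations.

**Proposition 3.9 (Failure with High Probability).** *Central convexity about $0$ is preserved by the operation*

$$
f\mapsto\hat f(y,z)=f(Qy)+\tfrac N2\|z\|^2,\qquad(y,z)\in\mathbb R^j\times\mathbb R^{n-j},
$$

*where $Q$ is invertible and $N\ge0$. If $f\colon\mathbb R^j\to\mathbb R$ is not centrally convex, there are $Q$, $N$, $y_0$ and $\varepsilon>0$, independent of $n$ and $m$, such that from $x_0=(y_0,0)$ one has $\mathbb P(\mathbb K^\varepsilon(\hat f_W)=\infty)\to1$ as $m\to\infty$.*

*Proof.* Property (b) of Theorem 3.2 is invariant under linear changes of variables. Minimizing a positive definite quadratic over $z$ leaves a positive definite quadratic in $y$, so (b) passes to $\hat f$.

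If $f$ is not centrally convex, some $F_A$ has a trap, or has $0$ as a non-optimal stationary point. With $Q=\sigma A^{-1/2}$, the same holds for $p(y)=f(Qy)+\sigma^2\|y\|^2/2$. Fix $\delta>0$. With probability tending to one, $\|W\|\le5$ and the leading $j\times j$ block of $W$ is within $\delta$ of $I$. Then

$$
\hat f_W(y,0)\le p(y)+\tfrac{\delta\sigma^2}2\|y\|^2,\qquad \hat f_W(y,z)\ge p(y)-\Big(\frac{\delta\sigma^2}2+\frac{25\sigma^4}{2N}\Big)\|y\|^2 .
$$

For $\delta$ small and $N$ large, the argument of Theorem 3.8(2) applies, with a trap $O$ of $p$ replaced by $O\times\mathbb R^{n-j}$. ∎

## 4 Conclusion

Convex and radially monotone functions are two parts of a single class. This class consists exactly of the functions on which Gradient Descent has finite smoothed complexity under (1), for every accuracy and every starting point. Finiteness alone forces a logarithmic dependence on the accuracy.

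**Outlook.** Theorem 3.7 concerns Gradient Descent only, and we do not know whether other methods can reduce the factor $\kappa\sqrt m$. When the center is a non-optimal stationary point, our obstruction uses the single starting point $x_0=\tilde x$. Classifying the functions that are solved from almost every starting point remains open in that case.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.2

**(a) ⇒ (b).** If $0$ is stationary for $F_A$, apply (C2). If $x\ne0$ is stationary, then $s(x)=x^TAx>0$ and $B_x=Axx^TA/(x^TAx)\preceq A$. By (2), $F_A(y)\ge F_{B_x}(y)\ge F_{B_x}(x)=F_A(x)$ for all $y$.

**(b) ⇒ (c).** A trap would contain a non-optimal stationary point. If $\nabla f(0)=0$, then $0$ minimizes $F_{tI}$ for every $t>0$, and letting $t\to0$ gives (C2).

**(c) ⇒ (a).** We proceed in four steps. The half-space cuts in Step 2 are suggested by Banchoff's two-piece property. Step 3 adapts the fixed-point argument of Vlasov (1961) for Chebyshev sets.

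*Step 1: lines through the center.* Fix a unit vector $\theta$. For $w,k>0$, define

$$
h_w(t)=f(t\theta)+\tfrac w2t^2,\qquad A_{w,k}=w\theta\theta^T+k(I-\theta\theta^T).
$$

For $t>0$, let $\rho(t)=s(t\theta)/t^2$, so that $h_w'(t)=t(w-\rho(t))$.

We claim that if $a>0$ and $w<\rho(a)$, then $h_w$ attains its minimum over $\mathbb R$ in $(a,\infty)$. Choose $c>a$ with $h_w(c)>h_w(a)$, and let

$$
O=\{t\theta+z:\ a<t<c,\ z\perp\theta,\ \|z\|<1\}.
$$

As $k\to\infty$, the minima of $F_{A_{w,k}}$ over $\overline O$ and $\partial O$ tend to $\min_{[a,c]}h_w$ and $h_w(a)$, respectively. The first limit is smaller, because $h_w'(a)<0$. Since $O$ is not a trap, $\min_{\overline O}F_{A_{w,k}}=\Phi(A_{w,k})\le\min_{\mathbb R}h_w$ for large $k$. The claim follows.

Now let $t_1>0$, and suppose $\bar w=\sup_{t\ge t_1}\rho(t)$ is positive. It is finite by smoothness. Applying the claim with $w\uparrow\bar w$ gives a global minimizer of $h_{\bar w}$ in $[t_1,\infty)$. As $h_{\bar w}$ is nondecreasing there, $t_1$ is itself a global minimizer, and so $\rho(t_1)=\bar w$.

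Consequently, if $x=t\theta$ with $t>0$ and $s(x)>0$, then

$$
t\text{ minimizes }h_{\rho(t)}\text{ on }\mathbb R,\qquad f\text{ is strictly decreasing on the segment from }0\text{ to }x. \tag{7}
$$

If $\nabla f(0)=0$, then (C2) and (7) force $s\le0$ everywhere, and (C1) is void. Assume from now on that $v=-\nabla f(0)\ne0$. Every $x\in M(A)$ is then nonzero and has $s(x)>0$, so $v^Tx\ge0$ by (7).

*Step 2: each $M(A)$ lies on one ray.* Let $\mathcal D$ be the set of $A\succ0$ for which there is a hyperplane $P\ni0$ such that $F_A$ takes values below $\min_PF_A$ on both sides of $P$. This set is open. For $A\in\mathcal D$, the large open half-balls on either side of $P$ are not traps, so $M(A)$ meets both sides.

The function $\Phi$ is concave, and $xx^T/2$ is a supergradient at $A$ for every $x\in M(A)$. At almost every $A\in\mathcal D$, the function $\Phi$ is differentiable. At such a point, $M(A)=\{\pm x_A\}$, and Step 1 gives $v^Tx_A=0$.

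Suppose $\mathcal D\neq\emptyset$. Fix such an $A$, and set $x=x_A$ and $E=vx^T+xv^T$. For almost every $A'\in\mathcal D$,

$$
\langle\nabla\Phi(A'),E\rangle=(v^Tx_{A'})(x^Tx_{A'})=0 .
$$

Since $\Phi$ is locally Lipschitz, $\Phi(A+tE)=\Phi(A)$ for small $|t|$. As $x^TEx=0$, the point $x$ also minimizes $F_{A+tE}$. Stationarity then gives $0=Ex=\|x\|^2v$, a contradiction. Thus $\mathcal D=\emptyset$.

If $y_1,y_2\in M(A)$ lay on different rays, we could choose $a$ with $a^Ty_1>0>a^Ty_2$. Then $A-\epsilon aa^T$ would belong to $\mathcal D$ for small $\epsilon>0$. Hence $M(A)$ lies on a single ray, with unit direction $\theta(A)$. The map $A\mapsto\theta(A)$ is continuous, because minimizers are locally bounded and their limits are nonzero minimizers.

*Step 3: (C1) holds on $M(A)$.* Fix $\lambda\in(0,1)$. For $z\ne0$, let

$$
A_z=\lambda A+(1-\lambda)\frac{Azz^TA}{z^TAz}.
$$

Then $0\prec A_z\preceq A$, and the two quadratic forms agree on $\mathbb Rz$. The map $z\mapsto\theta(A_z)$ sends the hemisphere $\{\|z\|=1,\ v^Tz\ge0\}$ continuously into itself. By Brouwer's theorem, it has a fixed point $z$.

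Any $y\in M(A_z)$ lies on $\mathbb R_+z$, so $F_A(y)=\Phi(A_z)\le\Phi(A)$. Hence $z=\theta(A)$ and $\Phi(A_z)=\Phi(A)$. Every $x\in M(A)$ therefore minimizes $F_{A_x}$. Letting $\lambda\to0$ gives (2) at $x$.

*Step 4: (C1) holds everywhere.* Let $x=t\theta$ with $t>0$ and $s(x)>0$, and put $w=\rho(t)$. Note that the set of points satisfying (C1) is relatively closed in $\{s>0\}$.

For $0<w'<w$, points of $M(A_{w',k})$ accumulate, as $k\to\infty$, at some $t'\theta$ where $t'$ minimizes $h_{w'}$. Adding the optimality inequalities of $t'$ and of $t$ in (7) gives $|t'|\ge t$. Hence $s(t'\theta)=w't'^2>0$, and (C1) holds at $t'\theta$ by Step 3.

Letting $w'\uparrow w$ along a subsequence, (C1) holds at some $\bar x=\bar t\theta\ne0$, where $\bar t$ minimizes $h_w$. The rank-one matrix $B=B_{\bar x}$ satisfies $\theta^TB\theta=w$, so

$$
F_B(x)=h_w(t)=h_w(\bar t)=F_B(\bar x)=\min F_B .
$$

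Thus $\nabla f(x)=-Bx$, which implies $B_x=B$. This proves (2) at $x$. ∎

### A.2 Proof of Theorem 3.4

Fix an integer $K\le\mathbb K^\varepsilon(F_A)$ and consider the indices $k<K$. Write $g_k=\nabla F_A(x_k)$, $X_k=\|x_k\|_A^2$ and $s_k=s(x_k)$. By Theorem 3.2, $g_k\ne0$.

**Range of the iterates.** On the ball $\|x\|<r$, the function $F_A$ oscillates by at most $2\gamma r+L_Ar^2=34\gamma^2/(128L_A)$. A step from this ball decreases it by at least $49\gamma^2/(128L_A)$. Hence at most one iterate lies there, and we discard that index.

Since $F_A(x_k)\le F_A(x_0)\le\inf f+2\Delta+L_AD^2$, the remaining iterates satisfy $r\le\|x_k\|\le R$ with $\log(R/r)\le C\ell_A$. They also satisfy

$$
\|g_k\|\le9L_A\|x_k\|,\qquad s_k/X_k=1-g_k^Tx_k/X_k\le10\kappa_A . \tag{8}
$$

**Active iterates.** Assign to each active index the power of two $\eta$ with $\eta^2/4<q(x_k)\le\eta^2$. By (8), $\eta\le26\kappa_A$. If $\eta\le1$, then (3) with $z\in M(A)$ gives $2\varepsilon<8\eta\Delta$, so $\eta\in\mathcal H$.

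For each $\eta$, split its indices into groups on which $X_k$ lies in an interval $[a,(1+\min\{\eta,1\})a]$. At most $1+2\omega_A(\eta)/\min\{\eta,1\}$ groups are needed.

By (3), $F_A$ decreases by at most $2a\eta^2$ between the first and last index of a group. Each index in the group contributes a decrease of at least

$$
\frac{\|g_k\|^2}{2L_A}\ge\frac{q(x_k)s_k}{2\kappa_A}\ge\frac{a\eta^2}{8\kappa_A}\cdot\frac{s_k}{X_k}.
$$

Using (8) for the last index, the sum of $s_k/X_k$ over a group is at most $26\kappa_A$. The values $\eta>1$ account for at most $C\ell_A^2$ groups. Therefore

$$
\Sigma:=\sum_{k\text{ active}}\frac{s_k}{X_k}\le C\kappa_A\Big(\ell_A^2+\sum_{\eta\in\mathcal H}\Big(1+\frac{\omega_A(\eta)}\eta\Big)\Big),
$$

and there are at most $2\Sigma$ active indices.

**Inactive iterates.** The inequality $\log(1+z)\le z$ gives

$$
\log\frac{\|x_{k+1}\|^2}{\|x_k\|^2}\le\frac{2(s_k-X_k)}{L_A\|x_k\|^2}+\frac{\|g_k\|^2}{L_A^2\|x_k\|^2}. \tag{9}
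$$

The first term is at most $-1/\kappa_A$ for an inactive index, and at most $2\lambda_{\max}(A)s_k/(L_AX_k)$ for an active one.

To sum the second term, consider a shell $\rho\le\|x\|<2\rho$ with $\rho\ge r$. There $F_A$ oscillates by at most $36L_A\rho^2$. By the descent inequality, and (8) for the last visit, the iterates in the shell contribute at most $72+81$. At most $C\ell_A$ shells are needed.

The retained indices form at most two runs of consecutive integers. Sum (9) over each run, omitting its last index. The left side telescopes to at least $-C\ell_A$. The number of inactive indices is thus at most

$$
2+C\kappa_A\ell_A+2\frac{\lambda_{\max}(A)}{\mu_A}\Sigma .
$$

Adding the counts proves the theorem. ∎

### A.3 Proof of Lemma 3.5

Let $B=A\pm3\eta H$, so that $A/2\preceq B\preceq3A/2$. Take $x\in S_\eta$, and take $y\in M(B)$ attaining $u(B)$. Put $X=\|x\|_A^2$, $Y=\|y\|_A^2$ and $\rho=y^THy/Y\in[1,\nu]$. Write $x=ty+h$ with $y^TAh=0$.

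By (2) at $y$,

$$
2\big(F_B(x)-F_B(y)\big)\ge\min_{t'}\|x-t'y\|_B^2\ge\tfrac12\|h\|_A^2 .
$$

Since $X=t^2Y+\|h\|_A^2$, we also have

$$
\big|x^THx-y^THy-\rho(X-Y)\big|=\big|2t\,y^THh+h^THh-\rho\|h\|_A^2\big|\le3\nu\sqrt X\,\|h\|_A .
$$

Combine these two bounds with (3), and maximize over $\|h\|_A$, to obtain

$$
0\le\eta^2Y+\sqrt2\,\eta|X-Y|\pm3\eta\rho(X-Y)+\tfrac{81}2\eta^2\nu^2X .
$$

If $\pm(X-Y)<0$, this gives $|X-Y|\le27\nu^2\eta\max\{X,Y\}$, and hence $|\log(X/Y)|\le54\nu^2\eta$. In addition, $|\log Y-u(B)|\le6\nu\eta$. Using both signs, every $x\in S_\eta$ satisfies

$$
u(A+3\eta H)-60\nu^2\eta\le\log\|x\|_A^2\le u(A-3\eta H)+60\nu^2\eta ,
$$

which proves the lemma. ∎
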